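# Posterior sampling can skip data only in the Bernstein–von Mises regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subsampling is a standard way to scale Bayesian computation to a large number $N$ of observations. Bardenet, Doucet and Holmes found that it performs well only when the posterior is nearly Gaussian, and posed the challenge of making it work elsewhere. We show that this restriction cannot be lifted for samplers whose error vanishes as $N$ grows. Consider any model, parametric or not, whose posterior contracts faster than $N^{-1/4}$. If such a sampler leaves a fixed fraction of the data unread, then a Bernstein–von Mises theorem holds in every direction to which its control variates are insensitive. For smooth log-concave likelihoods and general priors, we determine exactly how much data must be read. In a regular well-specified model, $k$ independent draws require a fraction $k/(k+1)$ of the data. When the limiting posterior is not Gaussian, no fraction below one suffices. The fraction that can then be skipped at error $\varepsilon$ is $(2y_\star^2+o(1))/\log(1/\varepsilon)$, where $y_\star$ is the distance from $\mathbb R^d$ to the complex zeros of the limiting partition function.

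## 1 Introduction

Evaluating a posterior density takes a pass over the whole dataset, which makes classical MCMC expensive when $N$ is large. Many algorithms therefore work with small random batches. They include stochastic gradient Langevin dynamics (SGLD) [17], subsampled Metropolis–Hastings schemes [3, 7, 16, 20] and piecewise deterministic samplers [5]. Combined with precomputed control variates, some of them read only $o(N)$ observations per effectively independent draw [2, 5, 7].

These gains are typically established in regular models, where the Bernstein–von Mises theorem already provides an accurate Gaussian approximation. Bardenet, Doucet and Holmes [3] drew attention to this coincidence. They left as an open challenge the design of subsampling methods that perform well when the approximation is poor.

Existing lower bounds do not explain the role of Gaussianity. Nagapetyan et al. [13] show that the usual error bounds for plain SGLD do not improve on those for full gradients. Johndrow, Pillai and Smith [11] prove that reversible chains cost at least of order $N/\log N$ per relaxation time, when the posterior fluctuates enough given the control variates. Pillai, Smith and Zaman [15] prove a linear lower bound for SGLD in one-dimensional exponential families, and leave general models and general precomputations open. These bounds make no distinction between Gaussian and non-Gaussian limits. Recent sharp results for stochastic gradient oracles [6, 14] concern worst-case noise rather than access to a dataset.

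We answer the challenge of [3] in the negative for asymptotically exact samplers. Our main result states that the existence of such a sampler with a budget of $\alpha N$ observations, for some $\alpha<1$, *implies* a Bernstein–von Mises theorem. The sampler may be adaptive and nonreversible, may know the data-generating law, and has unlimited computing power. It may also receive exact posterior draws and a summary of the full dataset. The conclusion then concerns the directions to which the summary is insensitive. A restriction of this kind is unavoidable, since a sufficient summary makes the data superfluous.

Section 3.1 contains this result. Section 3.2 gives a converse for log-concave likelihoods, with the exact threshold in the Gaussian case and the exact error exponent otherwise. Section 4 presents examples, including a one-neuron network for which no fixed family of smooth additive control variates allows any fraction of the data to be skipped.

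## 2 Preliminaries

Let $X=(X_1,\dots,X_N)$ be i.i.d. with law $P$. Given a prior $\pi_0$ on $\Theta$ and a log-likelihood or negative loss $\ell$, the posterior is
$$\pi_X(d\theta)\propto \exp\Big\{\sum_{i=1}^N\ell(\theta,X_i)\Big\}\pi_0(d\theta).$$
We assume that it is almost surely well defined and that all spaces are standard Borel. Unless stated otherwise, every object may depend on $N$. We write $Pf=\int f\,dP$. The total variation and bounded Lipschitz distances are denoted by $\|\cdot\|$ and $d_{\rm BL}$.

Fix integers $j\ge0$ and $k\ge1$. A *summary* is a permutation-invariant statistic $T=T(X)$. A *sampler with budget* $\alpha$ receives $T$ and $j$ independent draws $\theta_1,\dots,\theta_j$ from $\pi_X$. It reads at most $\alpha N$ distinct observations, chosen adaptively and possibly at random, and outputs $\theta_{j+1},\dots,\theta_{j+k}$. Its *error* is
$$\mathbb E\,\big\|\operatorname{Law}(\theta_1,\dots,\theta_{j+k}\mid X)-\pi_X^{\otimes(j+k)}\big\|.$$
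The case $j=k=1$ describes a Markov chain on $\Theta$, started at stationarity and run until it produces a new independent draw. A budget that holds with probability tending to one is covered by truncation. Our thresholds concern such budgets, and not the expected number of reads.

The main theorem needs one assumption on the model.

**H1.** There are a real function $\ell_0$, sets $\Theta_N\subset\Theta$ and numbers $\kappa_N=o(N^{-1/2})$ such that $\pi_X(\Theta_N)\to1$ in probability. For all $\theta\in\Theta_N$, the function $f_\theta=\ell(\theta,\cdot)-\ell_0$ is $P$-integrable and
$$\log P\exp(f_\theta-Pf_\theta)\le\kappa_N .$$

Suppose that $\ell(\theta,\cdot)=\log p_\theta$ and that $\ell_0$ is the log-density of $P$. The left-hand side is then at most $\mathrm{KL}(P\,\|\,p_\theta)$. Thus H1 follows from posterior contraction at rate $o(N^{-1/4})$ in $\mathrm{KL}^{1/2}$. It requires neither smoothness, identifiability nor finite dimension.

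A *direction* is a sequence of functions $g=g_N$ with $Pg=0$, $Pg^2=1$ and $\sup_N\|g\|_\infty<\infty$. The coordinate of $\theta$ along $g$ is
$$S_g(\theta)=\sqrt N\,P(gf_\theta)\quad\text{for }\theta\in\Theta_N,\qquad S_g(\theta)=0\quad\text{otherwise}.$$
In a regular model, these are asymptotically the linear functionals of $\sqrt N(\theta-\theta^\star)$, where $\theta^\star$ is the true parameter.

We say that $T$ is *blind* to $g$ if the following holds for all sequences $m\to\infty$ and $a\to0$ with $m\le N$ and $ma=O(\sqrt N)$. Changing the law of each of $X_1,\dots,X_m$ from $P$ to $(1+ag)P$ changes the law of $(T,X_{m+1},\dots,X_N)$ by $o(1)$ in total variation. A constant summary is blind to every direction.

For the converse we use a parametric setting.

**H2.** $\Theta=\mathbb R^d$, and $d$, $P$, $\ell$ do not depend on $N$. Each $\ell(\cdot,z)$ is concave. On a ball around a point $\theta^\star$, it is $C^3$ with derivatives of orders one to three bounded by $M(z)$, where $Pe^{cM}<\infty$ for some $c>0$. Moreover $P\nabla\ell(\theta^\star,\cdot)=0$, and the matrices
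$$H=-P\nabla^2\ell(\theta^\star,\cdot),\qquad V=P\big[\nabla\ell(\theta^\star,\cdot)\nabla\ell(\theta^\star,\cdot)^{\mathsf T}\big]$$
are positive definite.

**H3.** Let $h=\sqrt N\,V^{1/2}(\theta-\theta^\star)$. Some positive multiple $\nu_N$ of the prior law of $h$ converges vaguely to a measure $\nu\ne0$, and $\sup_N\int e^{-c|h|}\nu_N(dh)<\infty$ for some $c>0$.

Under H2 and H3, set $\Gamma=V^{-1/2}HV^{-1/2}$ and define the probability measures $\Lambda$, $\Lambda^x$ and the entire function $Z$ by
$$\Lambda(dh)\propto e^{-\langle h,\Gamma h\rangle/2}\nu(dh),\qquad Z(z)=\int e^{\langle z,h\rangle}\Lambda(dh),\qquad \Lambda^x(dh)=\frac{e^{\langle x,h\rangle}}{Z(x)}\Lambda(dh).$$
The bracket is bilinear on $\mathbb C^d$. The posterior law of $h$ converges in distribution to $\Lambda^\xi$, where $\xi\sim\mathcal N(0,\mathrm{Id})$; see Lemma 7.

## 3 Results

### 3.1 Necessity of a Gaussian limit

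We first check that additive control variates are blind to all directions orthogonal to them.

**Lemma 1.** *Let $P$ and $\tau\in L^2(P;\mathbb R^r)$ be fixed. Assume that some convolution power of the law of $\tau(X_1)$ has a nonzero absolutely continuous component. If $P(g\tau)=0$, then every function of $\sum_i\tau(X_i)$ is blind to $g$. The same conclusion holds if, instead, $P$ has a positive density on a connected open set that carries it and $\tau$ is $C^1$ on that set.*

*Proof.* See Appendix A.1. ∎

This covers empirical moments and Taylor coefficients of any fixed order. The expansion point may be chosen from a fixed finite set by maximizing the likelihood.

Let $\mathcal G_v$ be the set of Gaussian laws on $\mathbb R$ with arbitrary mean and variance in $[0,v]$.

**Theorem 2.** *Assume H1. Let $\alpha\in[0,1)$, and let $g$ be a direction to which $T$ is blind. If $j\ge1$, assume also that $S_g(\theta)$ is bounded in probability for $\theta\sim\pi_X$. If there are samplers with budget $\alpha$ whose error tends to zero, then*
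$$d_{\rm BL}\big(\pi_X\circ S_g^{-1},\,\mathcal G_v\big)\to0\quad\text{in probability},\qquad v=\frac{\alpha}{k(1-\alpha)} .$$
*The same holds along any subsequence.*

*Proof.* See Appendices A.2 and A.3. ∎

The proof has two parts. First, we show that any accurate sampler, when fed a slightly reweighted subsample, must output the correspondingly reweighted posterior. For SGLD, a related property can be read from the update rule, as in [15]. We derive it from accuracy alone, by modifying observations that the sampler has not read.

Second, this property shows that the exponential family generated by $S_g$ can be simulated from a Gaussian shift. Such comparisons of exponential families are known to give convolution identities [9], and we derive the one we need directly. Cramér's decomposition theorem [8] then gives Gaussianity.

The rate in H1 cannot be relaxed to $\kappa_N=N^{-1/2}$. Take the uniform prior on $\{0,1\}$, with $\ell(0,\cdot)=\ell_0=0$ and $\ell(1,\cdot)=-N^{3/2}\mathbb 1_E$, where $P(E)=N^{-2}$. With probability tending to one the posterior equals the prior, so no data need be read. Yet if $g=1$ on $E$, then $S_g$ is uniform on $\{-1,0\}$.

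### 3.2 Fraction of the data that must be read

Let $e_N(\alpha)$ be the infimum of the errors of samplers with budget $\alpha$ and no summary.

**Theorem 3.** *Assume H2 and H3, and fix $j\ge0$ and $k\ge1$.*

*i) Suppose that $\Lambda$ is Gaussian, possibly degenerate, and let $\lambda$ be the largest eigenvalue of its covariance. Set*
$$\alpha^\star=\frac{k\lambda}{1+k\lambda}.$$
*Then $e_N(\alpha)\to0$ for $\alpha>\alpha^\star$, and $\liminf_Ne_N(\alpha)>0$ for $\alpha<\alpha^\star$.*

*ii) If $\Lambda$ is not Gaussian, then $\liminf_Ne_N(\alpha)>0$ for every $\alpha<1$.*

*Proof.* See Appendix B.2. ∎

The threshold does not depend on $j$, so previous draws do not reduce the cost of the next one.

For $\alpha^\star<\alpha<1$, the following sampler succeeds without knowing $P$. Draw a uniform subset $\mathcal S$ of $n=\lfloor\alpha N\rfloor$ indices and form
$$\hat\pi(d\theta)\propto\exp\Big\{\frac Nn\sum_{i\in\mathcal S}\ell(\theta,X_i)\Big\}\pi_0(d\theta).$$
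Let $\hat b$ and $\hat\Sigma$ be its mean and covariance. Estimate the covariance of the gradient noise by
$$\hat W=\frac Nn\Big(\frac Nn-1\Big)\sum_{i\in\mathcal S}\nabla\ell(\hat b,X_i)\nabla\ell(\hat b,X_i)^{\mathsf T}.$$
Output a draw from the law proportional to
$$\exp\Big\{-\tfrac12\big\langle u,(\hat W^{-1}-k\hat\Sigma)^{-1}u\big\rangle\Big\}\prod_{l=1}^k\hat\pi(d\vartheta_l),\qquad u=\sum_{l=1}^k(\vartheta_l-\hat b).\tag{1}$$
If one of these quantities is undefined, the output is arbitrary.

The penalty removes the variance that subsampling adds, in the spirit of [1]. It is classical that a half-sample estimator reproduces the sampling variability of the full-sample estimator; see [19]. Theorem 3 shows that no algorithm improves on corrections of this kind.

We now quantify the obstruction in part ii). Define
$$y_\star=\inf\{|\operatorname{Im}z|:\ z\in\mathbb C^d,\ Z(z)=0\}.$$

**Theorem 4.** *Assume H2 and H3, let $j=0$ and $k=1$, and suppose that $\Lambda$ is not Gaussian. Then $y_\star<\infty$. As $\alpha\uparrow1$, both $\liminf_Ne_N(\alpha)$ and $\limsup_Ne_N(\alpha)$ are of the form*
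$$\exp\Big\{-\frac{2y_\star^2+o(1)}{1-\alpha}\Big\}.$$

*Proof.* See Appendix B.3. ∎

The fraction that can be skipped thus vanishes with the tolerance, but only logarithmically. The sampler attaining this exponent uses knowledge of $P$. It approximately inverts a Gaussian smoothing with a signed kernel and keeps the positive part, a strategy used for reductions between statistical models in [12].

## 4 Examples

**Regular models.** Under H2, suppose that the prior has a fixed bounded density, continuous and positive at $\theta^\star$. Then $\nu$ is Lebesgue measure and $\lambda=\lambda_{\max}(H^{-1}V)$. In a well-specified model, such as logistic regression with bounded covariates, $H=V$ and $\alpha^\star=k/(k+1)$. One draw costs half of the data, and two draws cost two thirds.

**Non-Gaussian limits.** Part ii) of Theorem 3 applies when such a prior is restricted to a half-space with $\theta^\star$ on its boundary. It also applies when an atom of mass $N^{-d/2}$ is added at $\theta^\star$.

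For a test between two values, take $d=1$ and the uniform prior on $h=\pm\Delta/2$. The log Bayes factor has asymptotic standard deviation $\Delta$, and $Z(z)=\cosh(\Delta z/2)$. Hence $y_\star=\pi/\Delta$, and the fraction that can be skipped at error $\varepsilon\to0$ is asymptotic to $2\pi^2/\{\Delta^2\log(1/\varepsilon)\}$.

**A superfluous neuron.** Let $X_i=(x_i,y_i)$, where $x_i$ is uniform on $(0,1)$ and $y_i$ is an independent standard Gaussian variable. Take
$$\ell\big((w,b),(x,y)\big)=-\tfrac12\{y-w\tanh(bx)\}^2,$$
with the uniform prior on $[-1,1]\times[1,2]$.

**Corollary 5.** *In this model, let $T$ be any function of $\sum_i\tau(X_i)$, where $\tau$ is a fixed square-integrable $C^1$ map into some $\mathbb R^r$. For all $\alpha<1$, $j\ge0$ and $k\ge1$, the error of every sequence of samplers with budget $\alpha$ has a positive lower limit.*

*Proof.* See Appendix C. ∎

Thus, in a model with two parameters, each new asymptotically exact draw needs a budget of $(1-o(1))N$ observations. This is so even at stationarity, and with control variates of arbitrarily high fixed order.

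## A Proofs of Section 3.1

### A.1 Proof of Lemma 1

Center $\tau$, and let $W_l$ be a sum of $l$ independent copies of $\tau(X_1)$. Prokhorov's theorem [4, Section 19] states that, under our first hypothesis, $W_l/\sqrt l$ converges in total variation to a nondegenerate Gaussian law.

Let $\delta=|a|\|g\|_\infty$. Write $(1+ag)P=(1-\delta)P+\delta P'$, where
$$P'=(1+\operatorname{sign}(a)g/\|g\|_\infty)P\le2P,\qquad P'\tau=0.$$
A sum of $m$ values of $\tau$ under $(1+ag)P$ has the form $W_{m-m'}+W'$. Here $m'\sim\mathrm{Bin}(m,\delta)$, the two terms are independent given $m'$, and $\mathbb E|W'|^2\le2m\delta P|\tau|^2=o(m)$.

Nondegenerate Gaussian laws are continuous in total variation under shifts and dilations. After division by $\sqrt m$, this sum therefore has the same total variation limit as $W_m/\sqrt m$. Since $T$ is a function of the sum and of the independent variables $X_{m+1},\dots,X_N$, it is blind to $g$.

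For the last assertion, discard redundant coordinates so that $1,\tau_1,\dots,\tau_r$ are linearly independent. By connectedness, the ranges of the differentials of $\tau$ span $\mathbb R^r$. Hence $(z_1,\dots,z_r)\mapsto\sum_i\tau(z_i)$ is a submersion on some nonempty open set. The $r$-th convolution power thus has a nonzero absolutely continuous component. ∎

### A.2 Reweighting the subsample

We work under the hypotheses of Theorem 2. Fix $\beta\in(\alpha,1)$ and write $S=S_g$. For each $N$, the function $S$ is bounded, because $P|f_\theta-Pf_\theta|\le2e^{\kappa_N}$. After removing from $\Theta_N$ a set of vanishing posterior mass, we may assume that $\sup_{\Theta_N}|Pf_\theta|<\infty$ for each $N$. The normalizing constants below are then almost surely finite and positive for large $N$.

**Symmetrization.** Run the sampler on a uniformly permuted copy of $X$. Since $T$ and $\pi_X$ are symmetric and $X$ is exchangeable, convexity shows that the error does not increase. Whichever positions are requested, the answers to new queries are now drawn uniformly without replacement from $X$.

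We may therefore produce the answers as follows. Draw independent Bernoulli$(\beta)$ variables $B_1,\dots,B_N$, list the $X_i$ with $B_i=1$ in uniformly random order, and answer from this list. The list is too short with probability $o(1)$, in which case the output is arbitrary. The resulting sampler has vanishing error. It uses only $T$, its $j$ initial draws and $(X_i)_{i:B_i=1}$.

Set $A_0=\sum_{l\le j}S(\theta_l)$ and $A_1=\sum_{l>j}S(\theta_l)$. Let $x$ be a dataset, $\varpi$ a law on $\Theta$, and $\mathsf q$ a law on $\{0,1\}^N$. We define two laws of $(A_0,A_1)$:

- $\mathsf L(x;\varpi,\mathsf q)$ is obtained by running the sampler on $x$, with initial draws from $\varpi^{\otimes j}$ and an independent $B\sim\mathsf q$.
- $\mathsf M(\varpi)$ is the law under $\varpi^{\otimes(j+k)}$.

For $t\in\mathbb R$ and large $N$, let
$$\pi_x^t(d\theta)\propto\mathbb 1_{\Theta_N}(\theta)e^{tS(\theta)}\pi_x(d\theta),\qquad \mathsf q_x^t=\bigotimes_{i=1}^N\mathrm{Bernoulli}\Big(\frac{\beta}{1-tg(x_i)/\sqrt N}\Big).$$
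Write $d_{\rm K}$ for the uniform distance between distribution functions on $\mathbb R^2$. Accuracy of the sampler gives
$$d_{\rm K}\big(\mathsf L(X;\pi_X,\mathsf q^0),\mathsf M(\pi_X)\big)\to0\quad\text{in probability}.\tag{2}$$

**Proposition 6.** *For every $t\in\mathbb R$,*
$$d_{\rm K}\big(\mathsf L(X;\pi_X^t,\mathsf q_X^t),\mathsf M(\pi_X^t)\big)\to0\quad\text{in probability}.$$
*If $S$ is bounded in probability under $\pi_X$, it is also bounded in probability under $\pi_X^t$.*

*Proof.* By H1, we can choose $\rho\to0$ with $\rho\sqrt N\to\infty$ and $\rho N\kappa_N\to0$. Independently of $X$, let $(B_i,I_i)$ be i.i.d., equal to $(1,0)$, $(0,1)$ and $(0,0)$ with probabilities $\beta$, $\rho$ and $1-\beta-\rho$. Identify $I$ with $\{i:I_i=1\}$ and let $m=|I|$.

With probability tending to one, $\rho N/2\le m\le2\rho N$. On this event set $a=-t\sqrt N/m$, and otherwise set $a=0$. For large $N$, the measure $Q=(1+ag)P$ is a probability measure with $Q\le2P$.

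Form $X'$ from $X$ by replacing the entries in $I$ with i.i.d. draws from $Q$. Given $I$ and the other entries, couple the old and new entries so that $T(X)=T(X')$ with maximal probability. Blindness applies to every sequence $m$ in the above range, so
$$\mathbb P\{T(X)\ne T(X')\}\to0.\tag{3}$$
The coupling does not use $B$. Thus $B$ is independent of $(X,X')$ given $I$.

*Step 1: the modification tilts the posterior.* Define
$$\bar\pi(d\theta)\propto\mathbb 1_{\Theta_N}(\theta)\exp\Big\{\sum_{i\notin I}f_\theta(X_i)+mPf_\theta\Big\}\pi_0(d\theta),$$
and set
$$R(\theta)=\sum_{i\in I}\{f_\theta(X_i)-Pf_\theta\},\qquad R'(\theta)=\sum_{i\in I}\{f_\theta(X_i')-Qf_\theta\}.$$
When $m$ is in the above range, $mQf_\theta=mPf_\theta-tS(\theta)$. Hence $\pi_X^0\propto e^R\bar\pi$ and $\pi_{X'}^t\propto e^{R'}\bar\pi$.

With $\bar f=f_\theta-Pf_\theta$, H1 gives
$$\log Qe^{\bar f}-Q\bar f\le Q(e^{\bar f}-1-\bar f)\le2P(e^{\bar f}-1-\bar f)\le2(e^{\kappa_N}-1).$$
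Condition on $I$ and $(X_i)_{i\notin I}$, which determine $\bar\pi$. Uniformly in $\theta\in\Theta_N$, we have $\mathbb ER'(\theta)=0$ and $\mathbb Ee^{R'(\theta)}\le1+o(1)$. By Jensen's inequality,
$$\mathbb E(e^{R'/2}-1)^2\le\mathbb Ee^{R'}-1=o(1).$$
It follows that $\mathbb E\int|e^{R'}-1|\,d\bar\pi=o(1)$. The same argument applies to $R$. As $\|\pi_X-\pi_X^0\|\to0$ in probability, we obtain
$$\|\pi_X-\pi_{X'}^t\|\to0\quad\text{in probability}.\tag{4}$$

*Step 2: conditioning on $I$ barely changes the output.* Let $\mathsf q_I=\operatorname{Law}(B\mid I)$. The correlation $\varrho$ between $B_1$ and $I_1$ satisfies
$$\varrho^2=\frac{\beta\rho}{(1-\beta)(1-\rho)}\to0.$$
Let $\tilde B_i,\tilde I_i$ be the standardized variables. For every index set $U$, we have $\mathbb E[\prod_{i\in U}\tilde B_i\mid I]=\varrho^{|U|}\prod_{i\in U}\tilde I_i$. Expanding in these orthonormal bases gives the tensorization bound of [18]:
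$$\operatorname{Var}\,\mathbb E[F(B)\mid I]\le\varrho^2\operatorname{Var}F(B).\tag{5}$$

Condition on $X$ and fix $\eta>0$. Marginal quantiles of $\mathsf L(X;\pi_X,\mathsf q^0)$ provide $O(\eta^{-2})$ products of open or closed half-lines that bracket every quadrant to within probability $2\eta$. For each such set $E$, apply (5) to $F(b)=\mathsf L(X;\pi_X,\delta_b)(E)$. This yields
$$\mathbb E\,d_{\rm K}\big(\mathsf L(X;\pi_X,\mathsf q_I),\mathsf L(X;\pi_X,\mathsf q^0)\big)\le2\eta+O(\eta^{-2}|\varrho|).$$
Thus (2) also holds with $\mathsf q_I$ in place of $\mathsf q^0$.

Under $\mathsf q_I$, the sampler reads no entry in $I$. On the event $T(X)=T(X')$ we therefore have $\mathsf L(X;\varpi,\mathsf q_I)=\mathsf L(X';\varpi,\mathsf q_I)$ for every $\varpi$. Both $\mathsf L$ and $\mathsf M$ are $(j+k)$-Lipschitz in $\varpi$ for total variation. By (3) and (4),
$$\mathbb E\,d_{\rm K}\big(\mathsf L(X';\pi_{X'}^t,\mathsf q_I),\mathsf M(\pi_{X'}^t)\big)\to0.$$
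Now $\mathbb E[\mathsf q_I\mid X']=\operatorname{Law}(B\mid X')$, and $\mathsf L$ is linear in its last argument. Convexity gives
$$\mathbb E\,d_{\rm K}\big(\mathsf L(X';\pi_{X'}^t,\operatorname{Law}(B\mid X')),\mathsf M(\pi_{X'}^t)\big)\to0.\tag{6}$$

*Step 3: change of measure.* Build $X''$ like $X'$, but with independent replacements and with the constant $a_0=-t/(\rho\sqrt N)$ in place of $a$. Given $I$, the $\chi^2$ divergence between the laws of $X'$ and $X''$ is at most $\exp\{2m(a-a_0)^2\}-1$. When $m$ is in the above range,
$$m(a-a_0)^2=a_0^2\,\frac{(m-\rho N)^2}{m},$$
which tends to zero in probability. Hence the laws of $(X',B)$ and $(X'',B)$ differ by $o(1)$ in total variation.

The pairs $(X_i'',B_i)$ are i.i.d. They satisfy $X_i''\sim(1-tg/\sqrt N)P$ and $\mathbb P(B_i=1,X_i''\in dz)=\beta P(dz)$. Therefore $\operatorname{Law}(B\mid X'')=\mathsf q_{X''}^t$. Consequently $\mathbb E\|\operatorname{Law}(B\mid X')-\mathsf q_{X'}^t\|\to0$, and (6) proves the first claim with $X'$ in place of $X$.

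For every measurable set $E$ of datasets and large $N$, the Cauchy–Schwarz inequality gives
$$\mathbb P(X\in E)^2\le\Big(P\frac1{1-tg/\sqrt N}\Big)^N\mathbb P(X''\in E)\le e^{2t^2}\{\mathbb P(X'\in E)+o(1)\}.$$
Convergence in probability thus transfers from $X'$ to $X$, which proves the first claim.

Finally, suppose that $S$ is bounded in probability under $\pi_X$. By (4), $\pi_{X'}^t(|S|>M_N)\to0$ in probability for every $M_N\to\infty$. This also transfers to $X$, and proves the second claim. ∎

### A.3 Proof of Theorem 2

Suppose that, along a subsequence, the distance in the theorem exceeds some $\eta>0$ with probability at least $\eta$. Set $J=\beta/(1-\beta)$. Choose $\beta>\alpha$ so that every element of $\mathcal G_{J/k}$ is within $\eta/2$ of $\mathcal G_v$.

Let $\mu_N$ be the law of $S$ under $\pi_X^0$, and let $Z_N$ be its moment generating function. If $j\ge1$, then $Z_N(t)$ is bounded in probability. Indeed, Proposition 6 applies, and for every $M$,
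$$Z_N(t)\,\pi_X^t(|S|\le M)\le e^{|t|M}.$$
In that case, for each integer $t$ choose $M_t$ with $\sup_N\mathbb P\{Z_N(t)>M_t\}\le\eta2^{-|t|}/10$.

Countably many convergences in probability can be combined into one by a weighted sum. We can thus select deterministic datasets $x=x^{(N)}$, along a subsequence, such that:

- the distance in the theorem exceeds $\eta$;
- $\pi_x(\Theta_N)\to1$ and $N^{-1}\sum_ig(x_i)^2\to1$;
- the distance in Proposition 6 tends to zero for every rational $t$;
- if $j\ge1$, then $Z_N(t)\le M_t$ for every integer $t$.

We work with these datasets from now on.

*Likelihood ratio.* Let $\delta_i=\beta/\{1-tg(x_i)/\sqrt N\}-\beta=\beta tg(x_i)/\sqrt N+O(1/N)$. Then
$$L_N^t:=\frac{d\mathsf q_x^t}{d\mathsf q^0}=\prod_i\Big\{1+\frac{\delta_i(B_i-\beta)}{\beta(1-\beta)}\Big\}.$$
Its second moment under $\mathsf q^0$ is $\prod_i[1+\delta_i^2/\{\beta(1-\beta)\}]$, which is bounded. Expanding the logarithm and applying Lindeberg's theorem gives, under $\mathsf q^0$,
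$$\log L_N^t=tD_N-\frac{Jt^2}2+o_{\mathbb P}(1),\qquad D_N=\sum_i\frac{g(x_i)(B_i-\beta)}{(1-\beta)\sqrt N}\Rightarrow\mathcal N(0,J).\tag{7}$$

*Tightness when $j=0$.* Subtract from $S$ a median of $\mu_N$. This changes neither $\pi_x^t$ nor the distances under consideration. Under $\mathsf q^0$, the event $\{A_1\le0\}$ has probability at least $2^{-k}-o(1)$. By (7), its probability under $\mathsf q_x^t$ stays bounded away from zero.

For rational $t>0$, Proposition 6 bounds the latter probability by $Z_N(t)^{-k}+o(1)$. Hence $Z_N(t)$ is bounded. The event $\{A_1\ge0\}$ gives the same conclusion for $t<0$.

*Passage to the limit.* In both cases, $Z_N(t)$ is now bounded for every real $t$. Along a further subsequence, $\mu_N\Rightarrow\mu$ and $Z_N\to Z_\mu$, the moment generating function of $\mu$.

Run the sampler with initial draws from $\pi_x^0$ and $B\sim\mathsf q^0$. Extract a limit in law $(A_0,A_1,D)$ of $(A_0,A_1,D_N)$. Proposition 6 at $t=0$ shows that the limiting pair $(A_0,A_1)$ has law $\mu^{*j}\otimes\mu^{*k}$.

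Replacing $(\pi_x^0,\mathsf q^0)$ with $(\pi_x^t,\mathsf q_x^t)$ multiplies the law of the run by $e^{tA_0}Z_N(t)^{-j}L_N^t$. This density is bounded in $L^2$, since $A_0$ and $B$ are independent. We may therefore pass to the limit in Proposition 6. For rational $t$ and bounded continuous $\phi$,
$$\frac{\mathbb E[\phi(A_0,A_1)e^{tA_0+tD-Jt^2/2}]}{Z_\mu(t)^j}=\frac{\mathbb E[\phi(A_0,A_1)e^{t(A_0+A_1)}]}{Z_\mu(t)^{j+k}}.$$
Hence, almost surely and for all rational $t$,
$$\mathbb E\big[e^{t(D-A_1)}\mid A_0,A_1\big]\,Z_\mu(t)^k=e^{Jt^2/2}.$$

Fix a value of $(A_0,A_1)$ at which this holds, and let $\mu'$ be the conditional law of $D-A_1$. Uniqueness of moment generating functions gives
$$\mu'*\mu^{*k}=\mathcal N(0,J).$$
Cramér's theorem [8] states that every convolution factor of a Gaussian law is Gaussian, possibly degenerate. Thus $\mu\in\mathcal G_{J/k}$. This contradicts the choice of $\beta$ and of the datasets. ∎

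## B Proofs of Section 3.2

### B.1 The limiting problem

We express measures on $\Theta$ in the coordinate $h$. Define $\Lambda_N$ and $\Lambda_N^x$ like $\Lambda$ and $\Lambda^x$, with $\nu_N$ in place of $\nu$. By H3, $\Lambda_N\Rightarrow\Lambda$, and there is $c_0>0$ such that
$$\sup_N\int e^{2c_0|h|^2}\Lambda_N(dh)<\infty.\tag{8}$$
The same bound holds for $\Lambda$. In particular, $\Lambda_N^{x_N}\to\Lambda^x$ weakly and with all moments whenever $x_N\to x$.

Let $\psi=V^{-1/2}\nabla\ell(\theta^\star,\cdot)$ and $\sigma^2=(1-\alpha)/\alpha$. Set
$$\xi_N=\frac1{\sqrt N}\sum_{i=1}^N\psi(X_i),\qquad\hat\xi=\frac{\sqrt N}n\sum_{i\in\mathcal S}\psi(X_i).$$
Below, $\xi$ and $G$ are independent standard Gaussian vectors. We have $\xi_N\Rightarrow\xi$. Since $P|\psi|^2<\infty$, the data almost surely satisfy the Lindeberg condition of the central limit theorem for sampling without replacement [10]. That theorem gives $\hat\xi-\xi_N\Rightarrow\sigma G$ conditionally on $X$.

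**Lemma 7.** *For $\alpha\in(0,1]$, we have $\int(1+|h|^2)\,|\hat\pi-\Lambda_N^{\hat\xi}|(dh)\to0$ in probability. In particular, $\|\pi_X-\Lambda_N^{\xi_N}\|\to0$ in probability.*

*Proof.* Let $F_N(h)=(N/n)\sum_{i\in\mathcal S}\{\ell(\theta,X_i)-\ell(\theta^\star,X_i)\}$. By Taylor's formula and the law of large numbers,
$$F_N(h)=\langle\hat\xi,h\rangle-\tfrac12\langle h,\Gamma h\rangle+o_{\mathbb P}(1)$$
uniformly on compact sets. As $\hat\xi$ is tight, we may restrict to an event $\{|\hat\xi|\le A\}$.

Let $c$ be as in H3. For large $R$, the quadratic above is at most $-(c+2)|h|$ when $|h|\ge R$. Outside an event of vanishing probability, we then have $F_N\le-(c+1)R$ on $\{|h|=R\}$. Concavity and $F_N(0)=0$ give $F_N(h)\le-(c+1)|h|$ for all $|h|\ge R$.

By H3, the region $|h|>R$ contributes $O(R^2e^{-R})$ to both unnormalized weighted integrals. The normalizing constants are bounded below because $\nu\ne0$. Let $N\to\infty$ and then $R\to\infty$. ∎

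For a Markov kernel $K$ from $\mathbb R^d$ to $(\mathbb R^d)^k$, define
$$K_\sigma(x)=\mathbb E\,K(x+\sigma G,\cdot),\qquad\operatorname{err}(K)=\mathbb E\,\|K_\sigma(\xi)-(\Lambda^\xi)^{\otimes k}\|.$$

**Lemma 8.** *Let $\alpha\in(0,1)$.*

*i) Let $q(x,\mathbf h)\ge0$ be continuous, with $q(x,\mathbf h)\le C(x)e^{c_0|\mathbf h|^2}$ for a locally bounded $C$. Assume that $\int q(x,\cdot)\,d\Lambda^{\otimes k}>0$ for all $x$. Set $K(x,\cdot)\propto q(x,\cdot)\Lambda^{\otimes k}$ and $K_N(x,\cdot)\propto q(x,\cdot)\Lambda_N^{\otimes k}$. The sampler that draws from $K_N(\hat\xi,\cdot)$ has error converging to $\operatorname{err}(K)$.*

*ii) If $j=0$ and $k=1$, then $\liminf_Ne_N(\alpha)\ge\inf_K\operatorname{err}(K)$.*

*Proof.* i) By (8), the normalizing constants $c_N(x)$ of $K_N$ converge locally uniformly to those of $K$. Insert a continuous compactly supported cutoff $\chi(\hat\xi)$. By tightness, this changes the errors by an arbitrarily small amount. The output then has density
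$$\mathbb E\big[\chi(\hat\xi)q(\hat\xi,\mathbf h)/c_N(\hat\xi)\mid X\big]$$
with respect to $\Lambda_N^{\otimes k}$.

Consider any sequence of datasets along which $\xi_N$ converges and the conditional central limit theorem holds. This density converges locally uniformly in $\mathbf h$, and is $O(e^{c_0|\mathbf h|^2})$. The same is true of the density of $(\Lambda_N^{\xi_N})^{\otimes k}$. By (8), the $L^1$ distance between them converges to its limiting counterpart. The extended continuous mapping theorem and Lemma 7 give the claim.

ii) Take samplers whose error converges to $\varepsilon$ along a subsequence. By symmetrization, we may assume that the output $\tilde h$ is a randomized function of a uniform subsample of size $n$. Then $\xi_N-(n/N)\hat\xi$ is independent of $(\hat\xi,\tilde h)$.

View $\tilde h$ in the one-point compactification of $\mathbb R^d$. Extract a limit $(\xi,\xi+\sigma G,\tilde h)$ of $(\xi_N,\hat\xi,\tilde h)$. The independence persists, so $\tilde h$ is independent of $\xi$ given $\xi+\sigma G$. Let $K$ be its conditional law given $\xi+\sigma G$.

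By Lemma 7 and lower semicontinuity of total variation, the law of $(\xi,\tilde h)$ is within $\varepsilon$ of that of $(\xi,h)$ with $h\sim\Lambda^\xi$. Moving any mass at infinity to the origin gives $\operatorname{err}(K)\le\varepsilon$. ∎

### B.2 Proof of Theorem 3

*Lower bounds.* Take $\ell_0=\ell(\theta^\star,\cdot)$ and $\Theta_N=\{|h|\le\log N\}$. On this set, $|f_\theta|\le M|\theta-\theta^\star|$. The exponential moment in H2 and Lemma 7 then give H1 with $\kappa_N=O(N^{-1}\log^2N)$. For a direction $g$ that does not depend on $N$,
$$S_g=\langle P(g\psi),h\rangle+o(1)$$
uniformly on $\Theta_N$. In particular, $S_g$ is bounded in probability.

Suppose that $\liminf_Ne_N(\alpha)=0$ for some $\alpha<1$. By Theorem 2 and Lemma 7, the law of $\langle P(g\psi),h\rangle$ under $\Lambda^x$ belongs to $\mathcal G_v$ for almost every $x$. The set $\mathcal G_v$ is weakly closed, so this also holds at $x=0$.

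For a unit vector $w$, approximate $\langle w,\psi\rangle$ in $L^2(P)$ by directions $g$. Then $P(g\psi)\to w$, so the law of $\langle w,h\rangle$ under $\Lambda$ lies in $\mathcal G_v$. Hence $\Lambda$ is Gaussian and $\lambda\le\alpha/\{k(1-\alpha)\}$, which means $\alpha\ge\alpha^\star$. This proves both lower bounds.

*Upper bound.* Let $\Lambda=\mathcal N(b,\Sigma)$, so that $\Lambda^x=\mathcal N(b+\Sigma x,\Sigma)$. The condition $\alpha^\star<\alpha<1$ gives $\sigma^{-2}\mathrm{Id}-k\Sigma\succ0$.

By Lemma 7, the mean and covariance of $\hat\pi$ in the coordinate $h$ are $b+\Sigma\hat\xi+o_{\mathbb P}(1)$ and $\Sigma+o_{\mathbb P}(1)$. Also $\hat W/N\to\sigma^2V$ in probability. The law (1) is therefore within $o_{\mathbb P}(1)$ of $K_N(\hat\xi,\cdot)$ in total variation, where
$$q(x,\mathbf h)=\exp\Big\{\Big\langle x,\sum_lh_l\Big\rangle-\tfrac12\big\langle u,(\sigma^{-2}\mathrm{Id}-k\Sigma)^{-1}u\big\rangle\Big\},\qquad u=\sum_l(h_l-b-\Sigma x).$$

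Under $(\Lambda^x)^{\otimes k}$, the sum $\sum_lh_l$ is independent of the deviations from the average, whose law does not depend on $x$. The penalty affects only the sum. Computing in an eigenbasis of $\Sigma$, we find that under $K(x,\cdot)$,
$$\sum_lh_l\sim\mathcal N\big(k(b+\Sigma x),\ k\Sigma-k^2\sigma^2\Sigma^2\big).$$
Replacing $x$ by $x+\sigma G$ restores the covariance $k\Sigma$. Hence $K_\sigma(x)=(\Lambda^x)^{\otimes k}$, and Lemma 8-i) shows that the error tends to zero. The sampler ignores the initial draws, so this holds for every $j$. ∎

### B.3 Proof of Theorem 4

Here $J=\sigma^{-2}=\alpha/(1-\alpha)\to\infty$, and constants do not depend on $J$. By (8) and Jensen's inequality,
$$|Z(z)|\le Z(\operatorname{Re}z),\qquad e^{-C|x|}\le Z(x)\le Ce^{C|x|^2}\quad\text{for }x\in\mathbb R^d.\tag{9}$$
If $Z$ had no zero, Hadamard's factorization theorem would make $\zeta\mapsto Z(\zeta w)$ the exponential of a quadratic polynomial for every real $w$. Then $\Lambda$ would be Gaussian. Thus $y_\star<\infty$.

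#### B.3.1 Lower bound on the error

Let $z_0=x_0+iy_0$ be a zero of $Z$, and let $K$ be any Markov kernel. The function
$$\Phi(x)=\int e^{-i\langle y_0,h\rangle}K_\sigma(x)(dh)$$
is the Gaussian smoothing of a function bounded by one. It therefore extends to an entire function with $|\Phi(z)|\le e^{J|\operatorname{Im}z|^2/2}$. With $C$ as in (9), set
$$F(z)=\{Z(z)\Phi(z)-Z(z-iy_0)\}e^{-(C+1)\langle z,z\rangle},\qquad\mathcal I(v)=\int_{\mathbb R^d}|F(x+iv)|\,dx.$$
The value $F(z_0)=-Z(x_0)e^{-(C+1)\langle z_0,z_0\rangle}$ is nonzero and does not depend on $K$ or $J$.

For real $x$, the ratio $Z(x-iy_0)/Z(x)$ is the integral of $e^{-i\langle y_0,h\rangle}$ under $\Lambda^x$. Hence (9) gives $\mathcal I(0)\le C'\operatorname{err}(K)$. It also gives $\mathcal I(2v)\le C'e^{2J|v|^2}$ for $v$ in a bounded set.

For $|\phi|\le1$, the function $\zeta\mapsto\int F(x+\zeta v)\phi(x)\,dx$ is analytic and bounded on the strip $0\le\operatorname{Im}\zeta\le2$. The three-lines theorem, followed by a supremum over $\phi$, yields
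$$\mathcal I(v)\le\{\mathcal I(0)\,\mathcal I(2v)\}^{1/2}\le C'\operatorname{err}(K)^{1/2}e^{J|v|^2}.$$
By the mean value property on a ball of radius $\eta$ in $\mathbb C^d$, we have $|F(z_0)|\le C_\eta\sup_{|v-y_0|\le\eta}\mathcal I(v)$. Therefore
$$\operatorname{err}(K)\ge c_{\eta,z_0}\exp\{-2J(|y_0|+\eta)^2\},\qquad c_{\eta,z_0}>0.$$
Since $z_0$ and $\eta>0$ are arbitrary, Lemma 8-ii) gives the lower bound.

#### B.3.2 Upper bound on the error

There is nothing to prove if $y_\star=0$. Otherwise fix $0<y<y'<y_\star$ and $\gamma\in(0,1/8]$, and set
$$\eta=\gamma/8,\qquad c=1+2\eta,\qquad A=\eta J,\qquad s^2=\sigma^2/c,\qquad\Omega=2(1-\gamma)yJ,\qquad\delta=e^{-2y^2J}.$$
Write $p_h(z)=e^{\langle z,h\rangle}/Z(z)$ and define the real functions
$$\Psi(w)=\frac{e^{-A|w|^2}}{(2\pi)^dc^{d/2}}\int_{|\omega|\le\Omega}e^{s^2|\omega|^2/2-i\langle\omega,w\rangle}d\omega,\qquad r(x,h)=\int\Psi(w)p_h(x+w)\,dw.$$
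Our kernel is $K(x,dh)\propto r(x,h)_+\Lambda(dh)$. We show that $r$ is positive where it matters, and that its Gaussian smoothing is close to $p_h$.

*Step 1: normalization and tails.* Let $\varphi_\sigma$ be the density of $\sigma G$. Since $c=1+2A\sigma^2$, a Gaussian integration gives
$$(\Psi*\varphi_\sigma)(w)=\frac{e^{-A|w|^2/c}}{(2\pi)^d}\int_{|\omega|\le\Omega/c}e^{-i\langle\omega,w\rangle}d\omega.\tag{10}$$
Consequently, for all $x$,
$$\int r(x,h)\Lambda(dh)=\int\Psi=\mathbb P\big(\sqrt{2A/c}\,|G|\le\Omega/c\big)=1-O(\delta).\tag{11}$$

For large $J$ we have $|\Psi(w)|\le\delta^{-1}e^{-A|w|^2}$, and so $\int|r(x,h)|\Lambda(dh)\le\delta^{-1}$. By (9), $p_h(x)\le Ce^{c_0|h|^2+C|x|^2}$. Hence $r_+$ meets the conditions of Lemma 8-i) for large $J$.

Choose a constant $R_0$ with $\mathbb P(|\xi|+\sigma|G|>R_0\sqrt J)\le\delta^2$ for large $J$. By (8) and (9), $\Lambda^x(|h|>u)\le Ce^{C|x|^2-c_0u^2}$. We can thus choose a constant $R\ge R_0$ such that, for large $J$ and $|x|\le R_0\sqrt J$,
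$$\int_{|h|>R\sqrt J}\{|r(x,h)|+p_h(x)\}\Lambda(dh)\le\delta.\tag{12}$$
The estimates in Steps 2 and 3 are uniform over $|x|,|h|\le R\sqrt J$.

*Step 2: Fourier decay.* Convexity and (9) give $|\nabla\log Z(u)|\le C(1+|u|)$ on $\mathbb R^d$. For a real unit vector $e$, the function $\zeta\mapsto\log Z(u+\zeta e)-\log Z(u)$ is analytic on $|\zeta|\le y'$. Its real part there is at most $C(1+|u|)$. The Borel–Carathéodory inequality gives, for real $u,v$ with $|v|\le y$,
$$\big|\log Z(u+iv)-\log Z(u)-i\langle v,\nabla\log Z(u)\rangle\big|\le C(1+|u|)|v|^2.\tag{13}$$

For $a\in\{A,A/c\}$, let $F_a(w)=e^{-a\langle w,w\rangle}p_h(x+w)/p_h(x)$. By (13) and convexity of $\log Z$,
$$|F_a(w+iv)|\le\exp\{-a|w|^2+Ay^2+C\sqrt J(1+|w|)\}\qquad\text{for }|v|\le y.$$
Let $\hat F_a(\omega)=(2\pi)^{-d}\int F_a(w)e^{-i\langle\omega,w\rangle}dw$. Shifting the contour by $-iy\omega/|\omega|$ gives
$$|\hat F_a(\omega)|\le\exp\{-y|\omega|+\eta y^2J+o(J)\}.\tag{14}$$
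Since $\int\hat F_a=F_a(0)=1$, equations (10) and (14) imply
$$\frac{\mathbb E\,r(x+\sigma G,h)}{p_h(x)}=\int_{|\omega|\le\Omega/c}\hat F_{A/c}=1+O\Big(e^{-\{2(1-\gamma)/c-\eta\}y^2J+o(J)}\Big).\tag{15}$$

*Step 3: positivity.* By definition,
$$c^{d/2}\,\frac{r(x,h)}{p_h(x)}=\int m_1\hat F_A,\qquad m_1(\omega)=e^{s^2|\omega|^2/2}\mathbb 1_{|\omega|\le\Omega}.$$
We compare $m_1$ with
$$m_2(\omega)=\mathbb E\big[e^{-s\langle\omega,G\rangle};\,|sG|\le y/2\big]=e^{s^2|\omega|^2/2}\,\mathbb P(|sG-s^2\omega|\le y/2).$$
Both functions lie between $0$ and $e^{(1-\gamma)y|\omega|}$. When $|\omega|\le yJ/4$, their difference is at most $e^{(1-\gamma)y|\omega|}\mathbb P(|sG|>y/4)$. By (14) and the choice of $\eta$,
$$\int|m_1-m_2|\,|\hat F_A|\le e^{\eta y^2J+o(J)}\big(e^{-y^2J/32}+e^{-\gamma y^2J/4}\big)\to0.$$

Fourier inversion gives $\int m_2\hat F_A=\mathbb E[F_A(isG);\,|sG|\le y/2]$. The vector $v=s\{h-\nabla\log Z(x)\}$ is bounded. On the event $|sG|\le y/2$, (13) gives
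$$F_A(isG)=\exp\big\{(\eta/c)|G|^2+i\langle v,G\rangle+O(J^{-1/2}|G|^2)\big\}.$$
Since $1-2\eta/c=1/c$, dominated convergence yields
$$r(x,h)/p_h(x)=e^{-c|v|^2/2}+o(1).$$
Thus, for large $J$, $r(x,h)>0$ whenever $|x|,|h|\le R\sqrt J$.

*Step 4: conclusion.* By Step 3, (11) and (12), the measures $K(x,dh)$ and $r(x,h)\Lambda(dh)$ differ by $O(\delta)$ in total variation for $|x|\le R_0\sqrt J$. The event $|\xi|+\sigma|G|>R_0\sqrt J$ contributes $O(\delta^2\cdot\delta^{-1})$ to the expectations involved. Combining this with (12) and (15), we get
$$\operatorname{err}(K)\le O(\delta)+\exp\big[-\{2(1-\gamma)/c-\eta\}y^2J+o(J)\big].$$
Apply Lemma 8-i). Since $\gamma$ can be arbitrarily small and $y$ arbitrarily close to $y_\star$, the upper bound follows. ∎

## C Proof of Corollary 5

Set $u=\sqrt Nw$. On $\{|u|\le\sqrt N\}\times[1,2]$, the posterior density of $(u,b)$ is proportional to $\exp\{u\zeta_N(b)-u^2a_N(b)/2\}$, where
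$$\zeta_N(b)=\frac1{\sqrt N}\sum_iy_i\tanh(bx_i),\qquad a_N(b)=\frac1N\sum_i\tanh^2(bx_i).$$
We have $a_N(1)\le a_N(b)\le1$, and $a_N(1)$ converges in probability to a positive constant. Also
$$\mathbb E\sup_b|\zeta_N(b)|\le\mathbb E|\zeta_N(1)|+\int_1^2\mathbb E|\zeta_N'(b)|\,db\le2.$$
So for every $\eta>0$ and large $N$, with probability at least $1-\eta$, the posterior density is at most $C_\eta e^{-cu^2}$ for a constant $c>0$.

Take $\ell_0=-y^2/2$ and $\Theta_N=\{|u|\le\log N\}$. Since $Pe^{f_\theta}=1$ and $-Pf_\theta\le w^2/2$, H1 holds. For a fixed direction $g$,
$$S_g=u\,P[g\,y\tanh(bx)]+o(1)$$
uniformly on $\Theta_N$, and this is bounded in probability.

The functions $y\tanh(bx)$, $b\in[1,2]$, are linearly independent. Indeed, in a finite combination, the term with the largest $b$ has a pole at $x=i\pi/(2b)$ that no other term has. Choose $b_1,b_2,b_3$ so that the corresponding functions are independent modulo the span of $1$ and the coordinates of $\tau$.

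Bounded functions are dense in $L^2(P)$, so there are bounded $g_1,g_2,g_3$ with
$$Pg_l=0,\qquad P(g_l\tau)=0,\qquad P[g_l\,y\tanh(b_mx)]=\mathbb 1_{l=m}.$$
The functions $\gamma_l(b)=P[g_l\,y\tanh(bx)]$ are real analytic on $\mathbb R$ and linearly independent. By Lemma 1, $T$ is blind to every normalized linear combination of the $g_l$.

Suppose that the error tends to zero along a subsequence. Select datasets on which the density bound holds with $\eta=1/2$, and along which the conclusion of Theorem 2 holds for all normalized rational combinations of the $g_l$. A further subsequence of the posterior laws of $(u,b)$ converges to an absolutely continuous law. Under this limit, the vector
$$Y=u\,\big(\gamma_1(b),\gamma_2(b),\gamma_3(b)\big)$$
has Gaussian projections on all rational vectors, and so it is Gaussian.

The vector $Y$ takes values in a smooth image of a two-dimensional set, which has zero volume in $\mathbb R^3$. It is therefore degenerate: for some $v\ne0$, the variable $u\sum_lv_l\gamma_l(b)$ is almost surely constant. But $\sum_lv_l\gamma_l$ has finitely many zeros in $[1,2]$, and for any other $b$ this equation determines $u$. This contradicts absolute continuity. ∎

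## References

[1] S. Ahn, A. Korattikara, and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.

[2] J. Baker, P. Fearnhead, E. B. Fox, and C. Nemeth. Control variates for stochastic gradient MCMC. *Statistics and Computing*, 29, 2019.

[3] R. Bardenet, A. Doucet, and C. Holmes. On Markov chain Monte Carlo methods for tall data. *Journal of Machine Learning Research*, 18, 2017.

[4] R. N. Bhattacharya and R. Ranga Rao. *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[5] J. Bierkens, P. Fearnhead, and G. Roberts. The Zig-Zag process and super-efficient sampling for Bayesian analysis of big data. *Annals of Statistics*, 47, 2019.

[6] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin. High-accuracy log-concave sampling with stochastic queries. arXiv:2602.14342, 2026.

[7] R. Cornish, P. Vanetti, A. Bouchard-Côté, G. Deligiannidis, and A. Doucet. Scalable Metropolis–Hastings for exact Bayesian inference with large datasets. *ICML*, 2019.

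[8] H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Mathematische Zeitschrift*, 41, 1936.

[9] W. Ehm and D. W. Müller. Factorizing the information contained in an experiment, conditionally on the observed value of a statistic. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 65, 1983.

[10] J. Hájek. Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.*, 5, 1960.

[11] J. E. Johndrow, N. S. Pillai, and A. Smith. No free lunch for approximate MCMC. arXiv:2010.12514, 2020.

[12] M. Lou, G. Bresler, and A. Pananjady. Efficient reductions from a Gaussian source with applications to statistical-computational tradeoffs. arXiv:2510.07250, 2025. See also arXiv:2402.07717.

[13] T. Nagapetyan, A. B. Duncan, L. Hasenclever, S. J. Vollmer, L. Szpruch, and K. Zygalakis. The true cost of stochastic gradient Langevin dynamics. arXiv:1706.02692, 2017.

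[14] W. Ou and X. Wang. Tight sampling complexity with stochastic gradient oracles in fixed dimensions. arXiv:2609.12590, 2026.

[15] N. S. Pillai, A. Smith, and A. Zaman. No free lunch for stochastic gradient Langevin dynamics. arXiv:2412.01952, 2024.

[16] M. Quiroz, R. Kohn, M. Villani, and M.-N. Tran. Speeding up MCMC by efficient data subsampling. *Journal of the American Statistical Association*, 114, 2019.

[17] M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

[18] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.

[19] C. F. J. Wu. On the asymptotic properties of the jackknife histogram. *Annals of Statistics*, 18, 1990.

[20] W. Zhao and R. Tang. Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721, 2026.
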